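# Faithful Metrics on Anosov Dynamical Systems

Claude

*Autonomous unpublished manuscript*

## Abstract

A metric for comparing nonlinear dynamical systems should vanish exactly when two systems differ by a smooth change of coordinates, and it should be estimable from time series. We study the existence of such a metric for Anosov diffeomorphisms of the torus $\mathbb T^d$. We prove that a continuous one exists on the homotopy class of a hyperbolic matrix $A$ if and only if the characteristic polynomial of $A$ is irreducible over $\mathbb Q$. In that case it can be chosen to come from a positive definite kernel, and it is consistently estimable from one orbit of each system. On the class of all Anosov diffeomorphisms of $\mathbb T^d$, an estimable one exists if and only if $d\le3$. For $d\ge4$, smooth conjugacy has no complete Borel invariant at all. We also construct, with Perron-Frobenius operators, an explicit kernel that decides in every dimension whether the canonical conjugacy between two systems is smooth.

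## 1 Introduction

Learning from a collection of time series requires a way to compare the systems that generated them. For linear systems there is a satisfactory one. Martin's metric [25], which De Cock and De Moor expressed by principal angles between observability subspaces [2], does not depend on the state coordinates and can be estimated from data. Vishwanathan et al. placed such constructions in a family of positive definite kernels [32]. Ishikawa et al. [13] extended them to nonlinear systems, using Perron-Frobenius operators in reproducing kernel Hilbert spaces (RKHSs) and long-time limits of ratios of traces of exterior powers.

The metric of [13] compares systems together with their observables and initial values. It can therefore separate two recordings of the same system. Later methods aim to remove the dependence on coordinates [8, 27, 30]. They leave a basic question open: *is there any metric on chaotic systems that vanishes exactly for smoothly conjugate systems and can be estimated from data?* Smooth conjugacy is the relevant equivalence because it is the ambiguity left by an unknown smooth sensor or by a delay embedding [31].

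In this paper, we answer this question for the basic models of chaos, the Anosov diffeomorphisms of tori. There are three main results.

1. Normalized traces of exterior powers of Perron-Frobenius operators yield a kernel that equals $1$ exactly when the canonical topological conjugacy is smooth (Theorem 3.4). No assumption is made on the dimension, the spectrum, or the distance to a linear map.
2. The space of smooth conjugacy classes in a homotopy class is Hausdorff exactly when the linear part is irreducible. It then embeds in Hilbert space, and the resulting metric is estimable (Theorem 3.5).
3. In every dimension $d\ge4$, no estimable metric and no Borel invariant classifies Anosov diffeomorphisms up to smooth conjugacy. The threshold is sharp (Theorem 3.6 and Corollary 3.7).

Section 2 fixes the setting. Section 3 states the results and describes the estimator. Section 4 relates them to earlier work, Section 5 gives examples, and Section 6 concludes. The proofs are in the appendices.

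## 2 Anosov systems and Perron-Frobenius operators

Throughout, *smooth* means $C^\infty$, and maps of $\mathbb T^d=\mathbb R^d/\mathbb Z^d$ are identified with their lifts. A diffeomorphism $f$ is *Anosov* if the tangent bundle splits into invariant subbundles $E_f^s$ and $E_f^u$ that are exponentially contracted by $Df$ and $Df^{-1}$, respectively. The corresponding leaves are denoted by $W^s_f(x)$ and $W^u_f(x)$. We write $f\sim g$ if $fH=Hg$ for a smooth diffeomorphism $H$.

Let $A\in GL(d,\mathbb Z)$ be hyperbolic, with splitting $\mathbb R^d=E^s\oplus E^u$. We call $A$ *irreducible* if its characteristic polynomial is irreducible over $\mathbb Q$. Let $\mathcal D(A)$ be the set of smooth Anosov diffeomorphisms that are homotopic to $A$ and fix $0$, with the $C^\infty$ topology. We give
$$\mathcal M(A):=\mathcal D(A)/\!\sim$$
the quotient topology. Every Anosov diffeomorphism of $\mathbb T^d$ is conjugate by a translation to an element of some $\mathcal D(A)$.

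By the theorems of Franks and Manning [7, 22], each $C^1$ Anosov diffeomorphism $f$ that is homotopic to $A$ and fixes $0$ admits a unique homeomorphism $h_f$, homotopic to the identity, with
$$h_ff=Ah_f,\qquad h_f(0)=0.$$
Put $k_f:=h_f^{-1}$. Both maps depend continuously on $f$ in the uniform topology. The map $k_f$ sends the planes $x+E^s$ and $x+E^u$ onto the stable and unstable leaves, all of which are dense.

Every topological conjugacy from $g$ to $f$ has the form
$$H=k_f\,\gamma\,h_g,\qquad \gamma(x)=Cx+b,$$
where $\gamma$ is an affine automorphism commuting with $A$ [33]. We call $\gamma$ the *marking* of $H$. Since $Ab=b$, there are only finitely many possible $b$. The *canonical conjugacy* is $k_fh_g$.

Finally, let $\kappa$ be a smooth positive definite kernel on $\mathbb T^d$ whose RKHS $\mathcal H$ is dense in every $C^r(\mathbb T^d)$. The periodized Gaussian kernel is an example. With $\phi$ its feature map, the *Perron-Frobenius operator* is defined by $K_f\phi(x)=\phi(f(x))$. It is dual to the Koopman operator $\mathcal K\varphi=\varphi\circ f$ [13].

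## 3 Metrics on Anosov Systems up to Smooth Conjugacy

We first define the required properties and an explicit kernel. We then state when a metric with these properties exists, and finally describe its estimation.

### 3.1 Definition

Fix $q\ge2d+1$. An *observation* of $f$ is a sequence $y_t=\iota(f^t x)$, $t\ge0$, where $\iota:\mathbb T^d\to\mathbb R^q$ is a smooth embedding and $x$ has a dense forward orbit. Lebesgue almost every $x$ qualifies. Neither $\iota$ nor $x$ is known to the observer.

**Definition 3.1.** A pseudo-metric $\mathsf d$ on a class of systems is *faithful* if $\mathsf d(f,g)=0$ holds exactly when $f\sim g$. It is *estimable* if there are functions $\hat{\mathsf d}_T$ such that
$$\hat{\mathsf d}_T(y_0,\dots,y_T;\,y'_0,\dots,y'_T)\longrightarrow \mathsf d(f,g)$$
for all $f,g$ in the class and all observations $y$ of $f$ and $y'$ of $g$.

For $f\in\mathcal D(A)$ and $\tau>0$, consider the smooth generalized Koopman eigenfunctions $\varphi$ on the leaf $W_f^s(0)$ whose eigenvalues have modulus greater than $e^{-\tau}$. Let $B^s$ be the closed unit ball of $E^s$, and let
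$$V_f(\tau)\subset L^2(B^s)$$
be the span of the functions $\varphi\circ k_f$. This space is finite dimensional (Appendix C).

For subspaces of equal dimension with principal angles $\theta_i$, put $\cos^2(V,V'):=\prod_i\cos^2\theta_i$. For subspaces of different dimensions, put $\cos^2(V,V'):=0$.

**Definition 3.2.** For $f,g\in\mathcal D(A)$, let
$$\mathscr A^s(f,g):=\int_0^\infty\cos^2\big(V_f(\tau),V_g(\tau)\big)\,e^{-\tau}d\tau,\qquad \mathscr A(f,g):=\mathscr A^s(f,g)\,\mathscr A^s(f^{-1},g^{-1}).$$

The integrand can be obtained from kernel values alone. Take the points $k_f(a)$, $a\in B^s$, as initial values, and set
$$K_f^T\mathscr I_f\,\psi:=\int_{B^s}\psi(a)\,\phi\big(f^Tk_f(a)\big)\,da,\qquad \psi\in L^2(B^s).$$
The operator $\mathbf G_f^T:=(K_f^T\mathscr I_f)^*K_f^T\mathscr I_f$ has integral kernel $\kappa(f^Tk_f(a),f^Tk_f(b))$. Put
$$\mathfrak K_m^T(f,g):=\operatorname{tr}\textstyle\bigwedge^m\big(\mathbf G_f^T\,\mathbf G_g^T\big).$$

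**Proposition 3.3.** *If $\dim V_f(\tau)=\dim V_g(\tau)=m$, then*
$$\lim_{T\to\infty}\frac{\mathfrak K_m^T(f,g)}{\sqrt{\mathfrak K_m^T(f,f)\,\mathfrak K_m^T(g,g)}}=\cos^2\big(V_f(\tau),V_g(\tau)\big).$$
*In particular, the limit does not depend on $\kappa$.*

*Proof.* See Appendix C. ∎

**Theorem 3.4.** *For every hyperbolic $A$, the function $\mathscr A$ is a continuous positive definite kernel on $\mathcal D(A)$. Moreover, $\mathscr A(f,g)=1$ if and only if the canonical conjugacy $k_fh_g$ is a smooth diffeomorphism.*

*Proof.* See Appendix C. ∎

### 3.2 Existence of a faithful metric

A smooth conjugacy may have a nontrivial marking, so a faithful metric must account for all markings at once. Whether this is possible depends on the arithmetic of $A$.

**Theorem 3.5.** *For a hyperbolic $A\in GL(d,\mathbb Z)$, the following are equivalent.*

1. *$A$ is irreducible.*
2. *Every smooth conjugacy class is closed in $\mathcal D(A)$.*
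3. *There is a faithful continuous pseudo-metric on $\mathcal D(A)$.*
4. *There is a map $\Phi:\mathcal D(A)\to\ell^2$ that induces a homeomorphism of $\mathcal M(A)$ onto its image.*

*In this case $\mathsf d(f,g):=\|\Phi(f)-\Phi(g)\|$ is faithful and estimable, and $e^{-\mathsf d^2}$ is a positive definite kernel. Moreover, $\mathsf d(f_n,f)\to0$ if and only if suitable smooth conjugates of $f_n$ converge to $f$ in $C^\infty$.*

*Proof.* See Appendix E. ∎

The main difficulty is a sequence of smooth conjugacies whose markings escape to infinity while the systems at both ends converge. We show that, for irreducible $A$, this forces both limit systems to be smoothly conjugate to $A$. For reducible $A$ the conclusion fails.

**Theorem 3.6.** *Let $A$ be hyperbolic and reducible.*

1. *Some smooth conjugacy class in $\mathcal D(A)$ is not closed.*
2. *Suppose that the characteristic polynomial has a repeated factor, or an irreducible factor whose number field has unit rank at least $2$. Then no faithful pseudo-metric on $\mathcal D(A)$ is estimable. Also, no Borel map $J$ from $\mathcal D(A)$ to a Polish space satisfies $J(f)=J(g)\iff f\sim g$.*

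*Proof.* See Appendix F. ∎

**Corollary 3.7.** *Let $d\ge2$, and consider all smooth Anosov diffeomorphisms of $\mathbb T^d$. Each of the following exists if and only if $d\le3$: a faithful estimable pseudo-metric, a faithful continuous pseudo-metric, and a complete Borel invariant of smooth conjugacy with values in a Polish space.*

*Proof.* A hyperbolic matrix of size at most $3$ is irreducible, since a linear factor would give an eigenvalue $\pm1$. The quotient space is then a countable disjoint union of spaces $\mathcal M(A)$ covered by Theorem 3.5, so it embeds in $\ell^2$. Proposition 3.9 below gives estimability.

For $d=4$, apply Theorem 3.6 to $A_2\oplus A_2$, with $A_2\in GL(2,\mathbb Z)$ hyperbolic. For $d\ge5$, apply it to $A_3\oplus A'$, where $A'$ is hyperbolic and $A_3$ is the companion matrix of $t^3-3t+1$. This cubic is irreducible and has three real roots, so its unit rank is $2$. ∎

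Near a typical system, the explicit kernel already suffices.

**Corollary 3.8.** *Let $A$ be irreducible. Suppose that the only smooth diffeomorphisms commuting with $f_0\in\mathcal D(A)$ are its powers. Then $\sqrt{1-\mathscr A}$ is a faithful pseudo-metric on a neighborhood of $f_0$.*

*Proof.* See Appendix E. ∎

The hypothesis on $f_0$ holds on an open and dense set [28].

### 3.3 Estimation from finite data

Let $\mathcal C$ be a set of smooth Anosov diffeomorphisms of $\mathbb T^d$. Fix a dictionary $(g_j,\iota_j)_{j\ge1}$ that is $C^\infty$-dense among pairs of a system in $\mathcal C$ and an embedding. Put
$$G_j:=(\iota_j,\iota_jg_j):\mathbb T^d\to\mathbb R^{2q},\qquad c_r(j):=2+\|G_j\|_{C^r}+\operatorname{Lip}(G_j^{-1}).$$
Given data, let $Y_T:=\{(y_t,y_{t+1}):0\le t<T\}$. Among the pairs $r,j\le T$ that satisfy
$$\operatorname{dist}_{\rm Hausdorff}\big(G_j(\mathbb T^d),Y_T\big)\le c_r(j)^{-r},\tag{1}$$
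choose one with the largest $r$, and put $\hat f_T:=g_j$. If there is no such pair, put $\hat f_T:=g_1$.

**Proposition 3.9.** *For every observation of $f\in\mathcal C$, there are smooth diffeomorphisms $H_T$ such that $H_T\hat f_TH_T^{-1}\to f$ in $C^\infty$.*

*Proof.* See Appendix G. ∎

Thus $\mathsf d(\hat f_T,\hat g_T)$ is a consistent estimator of the metric in Theorem 3.5. The dictionary may range over all irreducible matrices of size $d$, so $A$ need not be known.

## 4 Relation to Existing Metrics and Invariants

### 4.1 Relation to metrics via principal angles and Koopman operators

The product of squared cosines in Definition 3.2 comes from the linear theory [2, 25]. Its expression by exterior powers follows [32], and the idea of normalizing before letting $T\to\infty$ is due to [13]. Smooth Koopman eigenfunctions near a stable fixed point are classical; see [20].

The new choice is to place the initial values on the stable and unstable manifolds of a fixed point. Typical initial values would not work. Let $\mu$ be a mixing invariant measure of full support, and use $\phi$ as the observable. By the ergodic theorem, the kernel $\mathscr A_1$ of [13] gives two independent typical orbits of the *same* system the value
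$$\left(\frac{\iint\kappa(x,y)\,d\mu(x)\,d\mu(y)}{\int\kappa(x,x)\,d\mu(x)}\right)^2<1.$$

Godara et al. [8] showed that the orthogonal alignment of Koopman matrices in [27] is neither necessary nor sufficient for conjugacy. They proposed a score, which is not a metric, based on a given family of candidate conjugacies. For smooth conjugacy, Theorem 3.6 is an obstruction to all methods. It allows noiseless data and arbitrary estimators.

### 4.2 Relation to smooth rigidity and anti-classification

On $\mathbb T^2$, the eigenvalues at periodic points decide whether a conjugacy is smooth [3, 23], and Cawley described the space of marked structures [1]. De la Llave showed that periodic data do not suffice for $d\ge4$ [3]. There are local results on $\mathbb T^3$ [10, 24], and additional moduli and generic rigidity results near de la Llave's examples [9, 11]. Smooth conjugacy to an irreducible *linear* map is characterized by periodic data [17, 34].

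These works concern the regularity of a given conjugacy. Theorem 3.4 supplies complete moduli for that problem on all tori. Theorems 3.5 and 3.6 concern the quotient by all conjugacies, which to our knowledge has not been studied in higher dimensions.

Several ideas in the proofs have precedents. Lemma B.1 is a uniform relative of de la Llave's bootstrap of regularity [3]. Propagation of smoothness from a small set is known on surfaces [4]. Limits of commuting maps were combined with normal forms by Katok and Spatzier [18]. For constant sequences, Proposition E.1(b) is the irreducible toral case of the global rigidity theorem of Rodriguez Hertz and Wang [29]. In our setting the conjugacies join different systems, so there is no smooth group action to which that theorem could be applied.

Anti-classification theorems are known for measure isomorphism [6], for topological conjugacy [5], and for smooth conjugacy of circle diffeomorphisms [19]. Anosov diffeomorphisms, in contrast, are structurally stable and form only countably many topological classes. Theorem 3.6 shows that their smooth classification can nevertheless be impossible. Its examples are skew products of de la Llave's type, and its diagonal argument follows Ornstein and Weiss [26]. They showed that entropy is essentially the only estimable invariant of measure isomorphism. By Theorem 3.5, smooth conjugacy has a *complete* estimable invariant when $A$ is irreducible.

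## 5 Illustrative Examples

Both examples are special cases of Appendix F. Let $A_2=\begin{pmatrix}2&1\\1&1\end{pmatrix}$.

### 5.1 A Vitali family on the four-torus

Let $e$ be an eigenvector of $A_2$ for the eigenvalue $\mu=(3-\sqrt5)/2$. For small $\varepsilon>0$ and $|t|<1$, define on $\mathbb T^2\times\mathbb T^2$
$$f_t(x,y)=\big(A_2x+t\varepsilon\sin(2\pi y_1)\,e,\ A_2y+\varepsilon\sin(2\pi y_1)\,e\big).$$
For integers $m,n$, the automorphism $(x,y)\mapsto(x+my+nA_2y,\,y)$ conjugates $f_t$ to $f_{t+m+n\mu}$. Each smooth conjugacy class is therefore dense in the parameter interval. Each class is also countable, so a continuous invariant is constant on a family containing uncountably many different systems.

### 5.2 An isospectral family on the five-torus

Let $e$ be a stable eigenvector of $A_3$. For small $t>0$, define on $\mathbb T^3\times\mathbb T^2$
$$f_t(x,y)=\big(A_3x+t\sin(2\pi y_1)\,e,\ A_2y\big).$$
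These maps preserve volume and have the same eigenvalues at corresponding periodic points. Their Koopman operators on $L^2$ are unitarily equivalent. The automorphisms commuting with $A_3$ rescale $t$ by a dense set of positive factors, and the classes are again dense and countable.

## 6 Conclusions

We showed that a faithful continuous metric on a homotopy class of Anosov diffeomorphisms exists exactly in the irreducible case. We also showed that a faithful estimable metric on all Anosov diffeomorphisms of $\mathbb T^d$ exists exactly for $d\le3$. Principal angles obtained from Perron-Frobenius operators classify marked systems in every dimension.

Some questions remain. The global map $\Phi$ comes from Urysohn's theorem, and we have a closed formula only in the setting of Corollary 3.8. We give no convergence rate for the estimator. Estimability on a single $\mathcal D(A)$ is left undecided in one case, namely when the characteristic polynomial is a product of two or more distinct irreducible factors, all of unit rank one.

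# Supplementary Document

Appendix A states the known results that we use. Appendix B proves an estimate on which Appendices C–E rely. Appendix F proves the obstructions, and Appendix G treats the estimator. The letter $c$ denotes constants that may change from line to line.

## A Tools from hyperbolic dynamics

**(A1) Leaf charts** [12]. For $g$ in a $C^r$-compact set of Anosov diffeomorphisms, the local unstable leaf at $x$ is a graph over the closed ball $B_\rho\subset E^u_g(x)$, with $\rho>0$ uniform. The graph parametrization $\sigma_x:B_\rho\to W^u_g(x)$ depends continuously on $(g,x)$ in $C^r$. Its inverse is the restriction of an affine projection.

**(A2) Rates.** For a $C^2$ Anosov diffeomorphism $f$, let $\beta(f)$ be the infimum of all $\beta\ge1$ such that
$$\|Df^{\pm n}\|=O(e^{\beta n}),\qquad \|Df^n|_{E^s_f}\|+\|Df^{-n}|_{E^u_f}\|=O(e^{-n/\beta}).$$
This quantity is invariant under smooth conjugacy and upper semicontinuous in the $C^1$ topology.

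Kalinin proved that the uniform exponential growth rate of a Hölder linear cocycle over $f$ is the supremum of its periodic exponents [15, Theorem 1.3 and the subsequent remark on bundles]. Periodic orbits persist under perturbation, so $\beta(\cdot)$ is also lower semicontinuous. Hence it is continuous.

For smooth $f$ and $\beta>\beta(f)$, the chain rule and induction on $j$ give $\|D^jf^n\|=O(e^{j\beta n})$.

**(A3) Journé's lemma** [14]. Let $n\ge1$ and $0<\alpha<1$. A function that is uniformly $C^{n+\alpha}$ along the stable and the unstable leaves of a smooth Anosov diffeomorphism is $C^{n+\alpha}$.

**(A4) Normal forms.** Let $f\in\mathcal D(A)$, let $\beta>\beta(f)$, and let $\ell>\beta^2$ be an integer. Apply [16, Theorem 2.5] to $f^{-1}$ and the image of Lebesgue measure under $k_f$. We obtain an $A$-invariant set $X\subset\mathbb T^d$ of full measure, with $X+E^u=X$, and a measurable family of $C^\ell$ diffeomorphisms
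$$N_x:W^u_f(k_fx)\to E^u_f(k_fx)\subset\mathbb R^d,\qquad x\in X.$$
At $k_fx$, the map $N_x$ has value $0$ and derivative the identity. All the maps
$$N_{A^nx}\,f^n\,N_x^{-1}\quad(n\ge1),\qquad N_{x+b}\,N_x^{-1}\quad(b\in E^u)$$
are polynomials of degree at most $\beta^2$.

**(A5) Livšic's theorem** [21]. If $u$ is measurable and $u\circ A-u$ agrees almost everywhere with a Hölder function, then $u$ agrees almost everywhere with a continuous function.

## B An a priori estimate along leaves

**Lemma B.1.** *Let $\beta,\Lambda>1$, and let $r>\beta^2$ be an integer. Let $\mathcal F$ be a $C^r$-compact set of $C^r$ Anosov diffeomorphisms that are homotopic to $A$, fix $0$, and satisfy $\beta(\cdot)<\beta$. There is a constant $c_0$ with the following property.*

*Let $f,g\in\mathcal F$ and $H=k_f\gamma h_g$, where the linear part $C$ of $\gamma$ satisfies $\|C|_{E^u}\|\le\Lambda$. Suppose that $H$ is $C^r$ on one leaf $W^u_g(z)$, and that*
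$$\liminf_{j\to\infty}M(g^{-j}z)<\infty,\qquad\text{where } M(x):=\sup_{B_\rho}\|D^r(H\sigma_x)\|.$$
*Then, for every $x$, the derivatives of $H\sigma_x$ of orders $1,\dots,r-1$ exist, are bounded by $c_0$, and are $c_0$-Lipschitz.*

The condition on the lower limit is automatic for $z=0$. The constant does not depend on $C|_{E^s}$.

*Proof.* The maps $h_g$ and $k_f$ are equicontinuous, and $\gamma$ is $\Lambda$-Lipschitz along $E^u$. So all the maps $H\sigma_x$ have a common modulus of continuity $\omega$, depending only on $\mathcal F$ and $\Lambda$.

Since $r>\beta^2$, we can fix $n$ with two properties. First, $g^{-n}\sigma_x(B_\rho)\subset\sigma_{g^{-n}x}(B_{\rho/4})$ for all $x$. Second, whenever
$$g^{-n}\sigma_x(B_\rho)\subset\sigma_{x'}(B_{\rho/2}),\tag{2}$$
the map $\chi:=\sigma_{x'}^{-1}g^{-n}\sigma_x$ satisfies $\|Df^n\|\,\|D\chi\|^r\le1/4$.

Assume (2), and assume that $\Psi:=H\sigma_{x'}$ is $C^r$. Put $M=M(x')$. We differentiate $H\sigma_x=f^n\circ\Psi\circ\chi$ exactly $r$ times. The term containing $D^r\Psi$ is at most $M/4$. Every other term is at most a uniform constant times a nonempty product
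$$\prod_j\|D^{i_j}\Psi\|_{B_{\rho/2}},\qquad 1\le i_j<r,\quad\sum_j i_j\le r.\tag{3}$$

Taylor's formula and the equivalence of norms on polynomials give, for $\delta\le\rho/2$ and $1\le i<r$,
$$\delta^i\|D^i\Psi\|_{B_{\rho/2}}\le c\,\big(\omega(\delta)+\delta^rM\big).\tag{4}$$
Take $\delta=\eta M^{-1/r}$ with $0<\eta<1$. Once $M$ exceeds some $M_0(\eta)\ge1$, we have $\delta\le\rho/2$ and $\omega(\delta)\le\eta^r$. Hence $\|D^i\Psi\|_{B_{\rho/2}}\le2c\eta M^{i/r}$. Fix $\eta$ so small that the terms (3) then contribute at most $M/4$ in total. For $M\le M_0(\eta)$, they are uniformly bounded by (4). Thus (2) implies
$$M(x)\le\tfrac12M(x')+c_1\tag{5}$$
with a uniform constant $c_1$.

By the conjugacy equation, $H$ is $C^r$ on all iterates of $W^u_g(z)$. After replacing $z$ by an iterate, we may assume that $M(g^{-jn}z)$ is bounded along a sequence $j\to\infty$. For $x\in W_g^u(z)$ and large $j$, condition (2) holds for consecutive points of the chain
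$$x,\ g^{-n}x,\ \dots,\ g^{-(j-1)n}x,\ g^{-jn}z.$$
Iterating (5) and letting $j\to\infty$ gives $M(x)\le2c_1$. Interpolation bounds the lower derivatives.

Finally, the leaf $W^u_g(z)$ is dense, and $H\sigma_x$ depends continuously on $x$ in $C^0$. The Arzelà-Ascoli theorem extends the stated bounds to all $x$. ∎

## C Proofs of Proposition 3.3 and Theorem 3.4

**The spaces $V_f(\tau)$.** In a graph chart for $W^s_f(0)$ with an adapted norm, $f$ is a contraction of a small closed ball $\Delta$, with Lipschitz constant at most $\lambda<1$. The same $\Delta$ and $\lambda$ work for nearby systems. For each $j\ge1$, the chain rule gives $\|D^j(f^n|_\Delta)\|=O(\lambda^n)$.

Let $I_r\subset C^r(\Delta)$ consist of the functions whose derivatives of order less than $r$ vanish at $0$. For $\varphi\in I_r$ and $i\le r$, we have $|D^i\varphi|\le c\lambda^{(r-i)n}\|\varphi\|_{C^r}$ on $f^n\Delta$. Therefore
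$$\|\mathcal K^n|_{I_r}\|\le c\lambda^{rn},\tag{6}$$
locally uniformly in $f$.

Take $r\ge2$ with $\lambda^r<e^{-\tau}$. Decompose $C^r(\Delta)$ into $I_r$ and the polynomials of degree less than $r$. Then $\mathcal K$ is block triangular. By (6), the Riesz projection $\Pi$ for the spectrum in $\{|z|>e^{-\tau}\}$ has finite rank. Its range $V$ maps isomorphically onto the corresponding spectral subspace of the finite matrix by which $\mathcal K$ acts on $(r-1)$-jets.

Increasing $r$ adds to this matrix only eigenvalues of modulus at most $\lambda^r$. So $V$ does not depend on $r$ and consists of smooth functions. These extend uniquely to the whole leaf by $\varphi=(\mathcal K^{-n}\varphi)\circ f^n$. For large $\tau$, the space $V$ maps onto the $1$-jets, so it contains a local coordinate system at $0$.

Fix $T_0$ such that $f^{T_0}k_f(B^s)$ lies in the interior of $\Delta$, and put $R\varphi:=\varphi\circ f^{T_0}\circ k_f|_{B^s}$. Then $V_f(\tau)=RV$. The map $R$ is injective on $V$, because a function vanishing near $0$ is annihilated by a power of $\mathcal K$.

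**Proof of Proposition 3.3.** Let $E:\mathcal H\to C^r(\Delta)$ be the restriction map, which is bounded and has dense range. Then $\mathbf G_f^T=Q_TQ_T^*$ with $Q_T=R\mathcal K^{T-T_0}E$. Write
$$Q_T=X_T+Z_T,\qquad X_T:=R\mathcal K^{T-T_0}\Pi E.$$
Since $\Pi E$ maps onto $V$, the range of $X_T$ is $V_f(\tau)$.

By the spectral gap, there are $\lambda_1>\lambda_2$ such that the $m$-th singular value of $X_T$ is at least $c^{-1}\lambda_1^T$, while $Z_T$ has norm at most $c\lambda_2^T$ as a map into $C(B^s)$. The latter bound also controls the Hilbert-Schmidt norm of $Z_T$ as a map into $L^2(B^s)$. Expanding the exterior power, we obtain
$$\big\|\textstyle\bigwedge^mQ_T-\bigwedge^mX_T\big\|_{HS}\le c\sum_{j=1}^m\big\|\bigwedge^{m-j}X_T\big\|_{HS}\|Z_T\|_{HS}^j=o\big(\big\|\bigwedge^mX_T\big\|_{HS}\big).$$

The operator $\bigwedge^mX_T$ has rank one. Hence $\bigwedge^m\mathbf G^T_f$, normalized in Hilbert-Schmidt norm, converges to the orthogonal projection onto the line $\bigwedge^mV_f(\tau)$. The Hilbert-Schmidt inner product of two such projections is $\cos^2(V_f(\tau),V_g(\tau))$. ∎

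**Proof of Theorem 3.4.** Regard these projections as operators on $\bigoplus_m\bigwedge^mL^2(B^s)$. The last identity then shows that $\cos^2$ is positive definite, also across different dimensions. Integrals and products preserve positive definiteness.

For continuity, fix $f$. For all but countably many $\tau$, no eigenvalue has modulus $e^{-\tau}$. On the circles $|z|=e^{-\tau}$ and $|z|=2$, the resolvent of $\mathcal K$ is built from the resolvent on jets and a Neumann series on $I_r$. By (6), it is locally bounded and strongly continuous in $f$. So $\Pi$ is strongly continuous and has locally constant rank. Thus $V_f(\tau)$ varies continuously, and dominated convergence shows that $\mathscr A$ is continuous.

Put $H=k_fh_g$. If $H$ is a smooth diffeomorphism, it matches the eigenfunctions of $f$ and $g$. Since $Hk_g=k_f$, we get $\mathscr A(f,g)=1$.

Conversely, suppose that $\mathscr A(f,g)=1$. Then $V_f(\tau)=V_g(\tau)$ for almost every $\tau$. Taking $\tau$ large, we find local coordinates $\varphi$ on $W_f^s(0)$ such that $\varphi\circ H$ is smooth near $0$ in $W^s_g(0)$. By the conjugacy equation, $H$ is smooth on this whole leaf. The same holds on $W^u_g(0)$.

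Apply Lemma B.1 to the maps and to their inverses, with $z=0$ and all large $r$. It shows that $H$ is uniformly smooth along both foliations, so $H$ is smooth by (A3). By symmetry, so is $H^{-1}$. ∎

## D Smoothness along one direction

**Proposition D.1.** *Let $A$ be irreducible, $f\in\mathcal D(A)$, and $\beta>\max\{\beta(f),\beta(A)\}$. Let $r>\beta^4$ be an integer, and let $F\subset E^u$ be a nonzero $A$-invariant subspace. Suppose that $k_f$ is $C^r$ along the planes $x+F$, with uniformly bounded derivatives of orders $1,\dots,r$. Then $k_f$ has uniformly bounded derivatives of every positive order along $E^u$.*

*Proof.* Fix $\ell>r$ and take the normal forms (A4). For $x\in X$, define
$$\Theta_x(a):=N_x\big(k_f(x+a)\big),\qquad a\in E^u.$$
The map $x\mapsto\Theta_x$ is measurable, with values in the Polish space $C(E^u,\mathbb R^d)$.

*Step 1: $\Theta_x$ is polynomial along $F$.* Put $x_n=A^{-n}x$ and $P_n=N_xf^nN_{x_n}^{-1}$. Then
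$$\Theta_x(a)=P_n\big(\Theta_{x_n}(A^{-n}a)\big).\tag{7}$$
By Poincaré recurrence, for almost every $x$ there are infinitely many $n$ for which $N_{x_n}$ satisfies a fixed $C^\ell$ bound on the local leaf. For these $n$, the derivatives of $\Theta_{x_n}$ along $F$ up to order $r$ are uniformly bounded near $0$.

The polynomial $P_n$ has degree at most $\beta^2$, so it is determined by its jet of that order at $0$. By (A2), its coefficients are $O(e^{\beta^3n})$ for these $n$. Differentiating (7) $r$ times along $F$ at any fixed $a$ gives the bound $O(e^{(\beta^3-r/\beta)n})$, which tends to $0$. Hence
$$\Theta_x(a+b)=\sum_{|\alpha|<r}b^\alpha\,\Theta_{x,\alpha}(a),\qquad a\in E^u,\ b\in F,\tag{8}$$
with continuous coefficients $\Theta_{x,\alpha}$.

*Step 2: almost all $\Theta_y$ lie in one finite-dimensional space.* For $b\in E^u$ we have
$$\Theta_{x+b}(a)=\big(N_{x+b}N_x^{-1}\big)\big(\Theta_x(a+b)\big).\tag{9}$$
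Let $\mathcal U_x\subset C(E^u)$ be the space of polynomials of degree at most $\beta^2$ in the components of the $\Theta_{x,\alpha}$. It is finite dimensional. By (8) and (9), $\Theta_{x+b}\in\mathcal U_x^d$ for all $b\in F$.

Since $A$ is irreducible, $F$ is dense in $\mathbb T^d$, and its translation action is ergodic. So, for almost every $x$, the closure of $\{\Theta_{x+b}:b\in F\}$ contains the support of the law of $\Theta$. Fix such an $x$ and put $\mathcal U=\mathcal U_x$. Since $\mathcal U^d$ is closed, $\Theta_y\in\mathcal U^d$ for almost every $y$.

*Step 3: smoothness on almost every leaf.* By Fubini's theorem, for almost every $y$ we have $\Theta_{y+b}\in\mathcal U^d$ for almost every $b\in E^u$. For such $b$, write
$$\Theta_y(\cdot+b)=\big(N_yN_{y+b}^{-1}\big)\circ\Theta_{y+b}.$$
The components of this function are polynomials of degree at most $\beta^2$ in elements of $\mathcal U$. By continuity, this holds for all $b\in E^u$.

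Thus the translates of $\Theta_y$ span a finite-dimensional space. Convolution with a sufficiently concentrated mollifier preserves this space and is close to the identity on it, so it is surjective. Hence $\Theta_y$ is smooth, and $k_f(y+\cdot)=N_y^{-1}\Theta_y$ is $C^\ell$.

*Step 4: uniformity.* Apply Lemma B.1 with $g=A$, $H=k_f$, and order $\ell$. The function $M$ is measurable and finite almost everywhere. By recurrence, the condition on the lower limit holds at almost every point. The lemma gives uniform bounds up to order $\ell-1$, and $\ell$ was arbitrary. ∎

## E Proofs of Theorem 3.5 and Corollary 3.8

**Proposition E.1.** *Let $A$ be irreducible, let $\beta>\beta(A)$, and let $r>\beta^4+d+1$ be an integer. Suppose that $f_n\to f$ in $\mathcal D(A)$, and that $g_n\in\mathcal D(A)$ converges in $C^r$ to an Anosov diffeomorphism $g$ with $\beta(g)<\beta$. Suppose that $H_n=k_{f_n}\gamma_nh_{g_n}$ are smooth diffeomorphisms, and let $C_n$ be the linear part of $\gamma_n$.*

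*(a) If $\gamma_n=\gamma$ for all $n$, then $H=k_f\gamma h_g$ is a $C^{r-1}$ diffeomorphism.*

*(b) If the cosets $C_n\langle A\rangle$ are pairwise distinct, then $f\sim A$.*

Replacing $H_n$ by $H_ng_n^j$ replaces $\gamma_n$ by $\gamma_nA^j$. After such replacements, every sequence of smooth conjugacies has a subsequence of type (a) or (b).

*Proof.* By (A2), $\beta(f)=\beta(g)<\beta$. After discarding finitely many terms, we can use Lemma B.1 with $\mathcal F=\{f,g\}\cup\{f_n,g_n:n\ge1\}$.

(a) Apply the lemma to $H_n$ and $H_n^{-1}$ along both foliations. The bounds pass to the uniform limits $H$ and $H^{-1}$. By (A3), applied to $f$, the map $H^{-1}$ is $C^{r-1}$. Since $H$ is Lipschitz along leaves, $DH^{-1}$ maps $E^s_f$ and $E^u_f$ injectively into $E^s_g$ and $E^u_g$. So $DH^{-1}$ is invertible.

(b) *Step 1: normalization.* Multiplying by powers of $A$, we arrange that $1\le\|C_n|_{E^u}\|\le\|A\|$. Along a subsequence, $C_n|_{E^u}$ converges to a nonzero map $C_\infty$ commuting with $A$. Put $F=C_\infty E^u$.

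*Step 2: the graphs of $\gamma_n$ equidistribute in $\mathbb T^d\times\mathbb T^d$.* A nontrivial character $(\xi,\eta)$ has nonzero mean on the graph only if $C_n^\top\eta=-\xi$. This forces $\eta\neq0$. For $n\ne n'$, the kernel of $(C_n-C_{n'})^\top$ is a proper rational $A^\top$-invariant subspace, so it is zero. Hence each nontrivial character has nonzero mean for at most one $n$.

In particular, for every $y\in\mathbb T^d$ there are $x_n\to0$ with $\gamma_nx_n\to y$.

*Step 3: a family of smooth limits.* Let $\sigma_n$ be the unstable chart of $g_n$ at $k_{g_n}(x_n)$, and let $\sigma$ be that of $g$ at $0$. Identify their domains by isometries tending to the identity. The maps $\pi_n:=h_{g_n}\sigma_n-x_n$ take values in $E^u$ and converge uniformly to $h_g\sigma$.

Put $p:=C_\infty h_g\sigma:B_\rho\to F$. This map does not depend on $y$, and
$$H_n\sigma_n=k_{f_n}(\gamma_nx_n+C_n\pi_n)\longrightarrow\Psi_y:=k_f(y+p)$$
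uniformly. By Lemma B.1, the maps $\Psi_y$ have bounded Lipschitz derivatives of orders $1,\dots,r-1$, uniformly in $y$.

*Step 4: averaging.* Since $k_f-\mathrm{id}$ is periodic,
$$\int_{[0,1]^d}\Psi_y\,dy=p+\text{constant}.$$
Therefore $p$ is $C^{r-1}$. The image under $p$ of the interior of $B_\rho$ contains an open subset of $F$. Since $r-1>d$, Sard's theorem gives a point where $p$ is a submersion. So $p$ has a $C^{r-1}$ right inverse $s$ on a small closed ball in $F$. On that ball,
$$k_f(y+b)=\Psi_y(s(b)).$$
As $y$ is arbitrary, $k_f$ is uniformly $C^{r-1}$ along $F$. By Proposition D.1, it is uniformly smooth along $E^u$.

*Step 5: conclusion.* Steps 1–4, applied to the inverse systems, give uniform smoothness along $E^s$. The Fourier coefficients of $k_f-\mathrm{id}$ therefore decay faster than any power, so $k_f$ is smooth.

Its Jacobian $J$ has integral $1$ and satisfies $|J|\circ A=(|\det Df|\circ k_f)\,|J|$. The open set $\{J\neq0\}$ is nonempty and invariant, so it has full measure by ergodicity. By (A5), $\log|J|$ agrees almost everywhere with a continuous function. Thus $J$ never vanishes, and $k_f$ is a smooth diffeomorphism. ∎

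**Proof of Theorem 3.5.** The implications (4)⇒(3)⇒(2) are immediate, and (2)⇒(1) is Theorem 3.6(1). Assume (1).

*The quotient map is open.* Suppose that $g=HfH^{-1}$ and that $g'$ is near $g$. Then $H^{-1}g'H$ is near $f$ and has a fixed point near $0$. A small translation conjugates it into $\mathcal D(A)$. Hence the quotient map is open, and $\mathcal M(A)$ is second countable.

*The quotient is Hausdorff.* If $[f]$ and $[g]$ have no disjoint neighborhoods, there are $f_n\to f$ and $g_n\to g$ with $f_n\sim g_n$. In case (a), Proposition E.1 applies for all large $r$ and gives $f\sim g$. In case (b), it applies to both $H_n$ and $H_n^{-1}$ and gives $f\sim A\sim g$.

*The quotient is regular.* Let $\mathcal O$ be an open neighborhood of $[g_0]$, and fix $\beta>\max\{\beta(g_0),\beta(A)\}$. Choose $r>\beta^4+d+1$ and $\varepsilon>0$ so that two conditions hold:

- every $C^r$ map within $C^{r-1}$ distance $2\varepsilon$ of $g_0$ is an Anosov diffeomorphism with $\beta(\cdot)<\beta$;
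- those among these maps that belong to $\mathcal D(A)$ project into $\mathcal O$.

Let $U$ be an open neighborhood of $g_0$ contained in the $C^{r+1}$ ball of radius $\varepsilon$. If $g_0\not\sim A$, use the Hausdorff property to shrink $U$ so that $[A]$ is not in the closure of its image $[U]$.

Let $[f]$ lie in the closure of $[U]$. There are $f_n\to f$ and $g_n\in U$ with $f_n\sim g_n$. Along a subsequence, $g_n$ converges in $C^r$ to some $g$, and Proposition E.1 applies.

In case (a), $g=H^{-1}fH$ for a $C^{r-1}$ diffeomorphism $H$. Approximate $H$ in $C^{r-1}$ by a smooth diffeomorphism with the same value at $0$. This gives a smooth conjugate of $f$ in $\mathcal D(A)$ within $C^{r-1}$ distance $2\varepsilon$ of $g_0$. Hence $[f]\in\mathcal O$.

In case (b), $f\sim A$. The choice of $U$ then forces $g_0\sim A$, so again $[f]\in\mathcal O$. Thus the closure of $[U]$ lies in $\mathcal O$.

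By Urysohn's theorem, a regular second countable Hausdorff space embeds in the Hilbert cube, and hence in $\ell^2$. This proves (4). The description of convergent sequences follows from openness of the quotient map. Estimability follows from Proposition 3.9, after conjugating by small translations as above. The Gaussian kernel on $\ell^2$ is positive definite. ∎

**Proof of Corollary 3.8.** By Theorem 3.4, $\sqrt{1-\mathscr A}$ is a pseudo-metric that vanishes only on smoothly conjugate pairs. If it is faithful on no neighborhood of $f_0$, there are $f_n,g_n\to f_0$ that are smoothly conjugate with markings outside $\langle A\rangle$. Case (a) of Proposition E.1 gives a smooth diffeomorphism that commutes with $f_0$ and is not a power of it. Case (b) gives $f_0\sim A$, and $A$ commutes with $-I$. Both contradict the hypothesis. ∎

## F Proof of Theorem 3.6

Let $S\subset\mathbb R^d$ be a nonzero proper rational $A$-invariant subspace, to be chosen below. Since $\det A|_S=\pm1$, we have $S\cap E^s\neq0$. Let $F\subset S\cap E^s$ be a minimal nonzero invariant subspace. It is one dimensional over the field $\mathbb K:=\mathbb R[A|_F]$, which is $\mathbb R$ or $\mathbb C$.

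Choose $0\ne\xi\in\mathbb Z^d$ orthogonal to $S$, and put
$$\psi(x):=\sin(2\pi\,\xi\cdot x),\qquad f_v(x):=Ax+\psi(x)\,v.$$
Then $f_v\in\mathcal D(A)$ for $v$ in a small open ball $O\subset E^s$ about $0$. We write $h_v$ and $k_v$ for $h_{f_v}$ and $k_{f_v}$. If $C\in GL(d,\mathbb Z)$ commutes with $A$ and induces the identity on $\mathbb R^d/S$, then
$$Cf_vC^{-1}=f_{Cv}.\tag{10}$$

**Lemma F.1.** *For $0\ne u\in F\cap O$, we have $f_u\not\sim A$. For every sufficiently small $v_0\in E^s$, each smooth conjugacy class contains $f_v$ for at most countably many $v\in(v_0+F)\cap O$.*

*Proof.* Substitution into the conjugacy equation shows that
$$h_v(x)=x+\Omega(x)v,\qquad \Omega(x):=-\sum_{j\ge1}\psi(f_v^{-j}x)\,A^{j-1}|_{E^s}.$$
The map induced by $f_v$ on $\mathbb R^d/S$ is the same for all $v\in v_0+F$. So $\Omega$ is the same for all these $v$, and it is invariant under translation by $S$. It follows that
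$$k_{v'}h_v=\mathrm{id}+\Omega\,(v-v'),\qquad v,v'\in(v_0+F)\cap O.\tag{11}$$

First let $v_0=0$. Then $\psi\circ f_u^{-j}=\psi\circ A^{-j}$. The Fourier coefficient of $\Omega u$ at $(A^\top)^{-j}\xi$ is $-A^{j-1}u/(2i)$. These frequencies grow exponentially, while the coefficients decay at most exponentially. So $h_u$ is not smooth. Every conjugacy from $f_u$ to $A$ is $h_u$ followed by an affine map, so $f_u\not\sim A$.

Fix such a $u$. By Theorem 3.4, $\mathscr A(f_0,f_u)<1$. By continuity, $\mathscr A(f_{v_0},f_{v_0+u})<1$ for small $v_0$. Then (11) shows that the $\mathbb K$-valued function $\Omega|_F$ is not smooth. Since $\mathbb K$ is a field, the map (11) is not smooth for any $v\ne v'$.

If $k_{v'}\gamma h_v$ and $k_{v''}\gamma h_v$ are both smooth diffeomorphisms, then so is $k_{v'}h_{v''}$, and hence $v'=v''$. There are only countably many markings $\gamma$. ∎

We now choose $S$.

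*Case 1: the characteristic polynomial has a repeated factor.* Then $A$ commutes with a nonzero nilpotent rational matrix. If $A$ is not semisimple, take its nilpotent part. Otherwise, take a map between two isomorphic irreducible summands. Passing to a power and a multiple, we obtain an integer matrix $L\ne0$ with $L^2=0$ and $LA=AL$.

Put $S=L\mathbb R^d$. Since $S\cap E^s=LE^s$, there is a small $v_0\in E^s$ with $0\neq Lv_0\in F$. For $p\in\mathbb Z[t]$, the matrix $C=I+p(A)L$ is admissible in (10). It translates $v_0+F$ by $p(A)Lv_0$.

The group $\Gamma:=\mathbb Z[A]Lv_0$ is dense in $F$, because it contains the spanning sets $\{A^nLv_0,A^{n+1}Lv_0\}$, which tend to $0$. Put $P:=(v_0+F)\cap O$.

*Case 2: there is no repeated factor.* Let $S$ be the summand belonging to one irreducible factor. Extend a unit of the number field $\mathbb Q[A|_S]$ by the identity on the other summands. The extension preserves a lattice commensurable with $\mathbb Z^d$. So one of its powers lies in $GL(d,\mathbb Z)$ and is admissible in (10).

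The unit $A|_S$ gives such a matrix $C$ with $C^nu\to0$ for $u\in F$. Thus $f_u\sim f_{C^nu}\to A$, although $f_u\not\sim A$. This proves (1) in this case.

If some factor has unit rank at least $2$, choose that factor. We obtain a subgroup $\Gamma\cong\mathbb Z^2$ of $\mathbb K^\times$ acting through (10). Discrete subgroups of $\mathbb K^\times$ have rank at most $1$, so the closure $\overline\Gamma$ has positive dimension. Put $P:=\overline\Gamma u\cap O$ for some $0\ne u\in F\cap O$.

Under either hypothesis of (2), we have now identified $P$ with a nonempty open subset of an abelian Lie group $\overline\Gamma$ of positive dimension. Parameters in the same coset of the dense subgroup $\Gamma$ give smoothly conjugate systems. So the conjugacy classes in $P$ are dense, and they are countable by Lemma F.1. In particular, (1) also holds in Case 1.

*Borel invariants.* A Borel invariant on $P$ extends to a $\Gamma$-invariant Borel function on $\overline\Gamma$. A dense subgroup acts ergodically, so this function is constant almost everywhere. It therefore takes one value on uncountably many classes.

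*Estimators.* Suppose that $\mathsf d$ is faithful and estimable. Choose $v,v'\in P$ with $\delta:=\mathsf d(f_v,f_{v'})>0$. Fix an observation of $f_v$ as the second input of the estimator, and fix a point $z$ with a dense forward $A$-orbit. Each parameter $w\in O$ and embedding $\iota$ give an observation $y_t=\iota(k_w(A^tz))$ of $f_w$.

We construct $(w_n,\iota_n)$ and increasing times $T_n$, with $w_n\in P$ in the class of $v$ for even $n$ and in the class of $v'$ for odd $n$. Given $(w_n,\iota_n)$, choose $T_n$ so that the estimate at time $T_n$ is within $\delta/3$ of $\mathsf d(f_{w_n},f_v)$. By density, choose $w_{n+1}$ in the other class and very close to $w_n$.

The distinct points $k_{w_n}(A^tz)$, $t\le T_n$, then move very little. Adding small bump functions to $\iota_n$, we obtain $\iota_{n+1}$ that reproduces the data $y_0,\dots,y_{T_n}$ exactly. The change can be made as small as we wish in $C^{n+1}$.

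With sufficiently small steps, $w_n$ converges in $O$ and $\iota_n$ converges to a smooth embedding. The limit observation agrees with the $n$-th one up to time $T_n$. On this observation, the estimates at the times $T_n$ are alternately at most $\delta/3$ and at least $2\delta/3$. This contradicts their convergence. ∎

## G Proof of Proposition 3.9

Let $G=(\iota,\iota f)$. Since the orbit is dense, $Y_T$ converges to $G(\mathbb T^d)$ in the Hausdorff distance. For fixed $r$, the dictionary contains maps $G_j$ arbitrarily close to $G$ with $c_r(j)$ bounded. So (1) eventually has a solution with this $r$. Hence the selected order $r$ tends to infinity with $T$.

For the selected pair, write $\nu=c_r(j)\ge2$. By (1), the image of $G_j$ lies within $\nu^{-r}$ of $G(\mathbb T^d)$. Let $\varpi$ be the nearest-point projection onto $G(\mathbb T^d)$ followed by $G^{-1}$. It is smooth on a fixed tubular neighborhood. For large $T$, put
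$$H_T:=\varpi\circ G_j,\qquad R_T:=G_j-G\circ H_T.$$
Then $\|R_T\|_{C^0}\le\nu^{-r}$.

Fix $i\ge1$. For $r\ge2i$, the chain rule bounds the derivatives of $H_T$ and $R_T$ up to order $2i$ by $O(\nu^{2i})$, with constants depending only on $G$ and $i$. Interpolation gives
$$\|R_T\|_{C^i}=O(\nu^{\,i-r/2}).\tag{12}$$

Since $\operatorname{Lip}(G_j^{-1})\le\nu$, equation (12) with $i=1$ shows that, for large $T$,
$$|GH_T(a)-GH_T(b)|\ge\frac{\operatorname{dist}(a,b)}{2\nu}.$$
Thus $H_T$ is an injective immersion of $\mathbb T^d$ into itself, and hence a diffeomorphism. Moreover $\|DH_T^{-1}\|=O(\nu)$, so the derivatives of $H_T^{-1}$ up to order $i$ are bounded by a fixed polynomial in $\nu$.

As $r\to\infty$ and $\nu\ge2$, equation (12) now gives
$$G_jH_T^{-1}-G=R_TH_T^{-1}\longrightarrow0\quad\text{in every }C^i.$$
In other words,
$$\iota_jH_T^{-1}\to\iota,\qquad(\iota_jH_T^{-1})\circ(H_Tg_jH_T^{-1})\to\iota f.$$
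Compose both relations with a smooth left inverse of $\iota$ defined near its image. The first sequence becomes a sequence of diffeomorphisms converging to the identity. The second then gives $H_T\hat f_TH_T^{-1}\to f$ in $C^\infty$. ∎
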